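# HOW MANY FREQUENCIES DOES BOUNDARY ADJUSTED DENSITY ESTIMATION NEED?

Claude

*Autonomous unpublished manuscript*

*Abstract:* Chiu (2000) corrects a low-pass density estimate at the boundary by using high frequencies of the real part of the sample characteristic function. We determine how high these frequencies have to go. The density lies in a known Sobolev ball of integer order $s\ge2$ on $[0,1]$, with no boundary conditions, and the loss is integrated squared error. The estimate may be any function of the real part at $\pi,2\pi,\ldots,m\pi$, with $m$ asymptotically proportional to $n^{1/(2s+1)}$. We find the exact asymptotic minimax risk and attain it with an estimate of Chiu's form. Pinsker's bound is attainable if and only if the observed band is asymptotically at least $1/\kappa_s$ times the pass band of Pinsker's filter. The explicit constant $1/\kappa_s$ lies strictly between 1 and 2, and tends to 2 as $s\to\infty$. With the pass band alone, the limiting risk is multiplied by a factor of order $4^s/s^{5/2}$. If the imaginary part is also observed exactly, the same risk formula holds with $\sqrt2$ in place of $\kappa_s$.

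*Key words and phrases:* Boundary effects, characteristic function, density estimation, minimax lower bound, Pinsker's constant.

## 1. Introduction

Let $X_1,\ldots,X_n$ be independent observations from a density $f$ on $[0,1]$, with empirical distribution function $F_n$ and sample characteristic function $\tilde\phi$. Put $\lambda_j=\pi j$ and $\varphi_j(x)=\sqrt2\cos(\lambda_jx)$. The cosine coefficient $\theta_j=\int f\varphi_j$ has the unbiased estimate $\tilde\theta_j=\sqrt2\,\mathrm{Re}\,\tilde\phi(\lambda_j)$. For a bounded support, the boundary adjusted estimate of Chiu (2000, Sections 3 and 7) has the form

$$
\hat f=1+\sum_{j\ge1}\hat\theta_j\varphi_j,\qquad \hat\theta_j=W_j(\tilde\theta_j-\hat\psi_j)+\hat\psi_j. \tag{1.1}
$$

Here $W$ is a low-pass filter, and the $\hat\psi_j$ are the cosine coefficients of a fitted quadratic. Without $\hat\psi$, this is the reflection estimate of Schuster (1985).

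Chiu fits the quadratic to all frequencies above a cut-off. His reasoning is that the frequencies rejected by the filter carry information about the boundary. He also discards the imaginary part of $\tilde\phi$, since the real part of the characteristic function determines $f$. These choices raise three questions. Are frequencies outside the pass band necessary, or could a better procedure do without them? If they are necessary, how many are needed? Is the imaginary part still dispensable when the number of frequencies is limited? We answer these questions in the minimax sense over Sobolev balls of integer order $s\ge2$.

Two lines of earlier work are closest. The first concerns exact minimax constants, found by Pinsker (1980) for white noise and by Efroimovich and Pinsker (1982) for densities. Nussbaum (1985) showed, in regression, that the constant is unchanged when boundary conditions are dropped. Trigonometric series supplemented by polynomials are studied by Eubank and Speckman (1990) and Efromovich (1999). In all this work the whole sample is available.

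The second line concerns deterministic recovery from finitely many Fourier coefficients. Eckhoff (1995) fits jumps to the highest available coefficients and obtains convergence rates. Magaril-Il'yaev and Osipenko (2002) give exact recovery errors for periodic classes. Hrycak and Gröchenig (2010) and Adcock, Hansen and Shadrin (2014) determine the order of the number of coefficients needed for stable polynomial reconstruction. We know of no earlier exact risk, or sharp frequency threshold, for a nonperiodic density observed through a band of $\tilde\phi$.

Section 2 gives the background. Section 3 states the exact minimax risk for the real part and constructs an estimate that attains it. Section 4 evaluates the threshold, and Section 5 adds the imaginary part. Proofs are in Section 6. The order and radius of the Sobolev ball are taken as known throughout.

## 2. MISE and the Optimal Filter

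Integrals without limits are over $[0,1]$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2[0,1]$. The mean integrated squared error (MISE) of $\hat f$ is $E_f\|\hat f-f\|^2$. The letters $c$ and $C$ denote positive constants independent of $n$, $m$ and $f$.

**Assumption 1.** The integer $s\ge2$ and the number $Q>0$ are fixed. The density belongs to the class $\mathcal F$ of densities on $[0,1]$ with $f^{(s-1)}$ absolutely continuous and $\|f^{(s)}\|^2\le Q$.

By the Sobolev inequality

$$
\sup|g^{(k)}|\le C\Big(\int|g|+\|g^{(s)}\|\Big),\qquad 0\le k<s, \tag{2.1}
$$

the derivatives of order less than $s$ are uniformly bounded on $\mathcal F$.

Let $r=\lfloor s/2\rfloor$. The functions $e_j=\lambda_j^{-s}\varphi_j^{(s)}$, $j\ge1$, are orthonormal. Repeated integration by parts gives

$$
\theta_j=\psi_j+\lambda_j^{-s}\xi_j,\qquad \xi_j=\langle f^{(s)},e_j\rangle,\qquad \sum_{j\ge1}\xi_j^2\le Q, \tag{2.2}
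$$

where

$$
\psi_j=\sqrt2\sum_{k=1}^r(-1)^{k-1}\lambda_j^{-2k}\{(-1)^jf^{(2k-1)}(1)-f^{(2k-1)}(0)\}. \tag{2.3}
$$

Let $\mathcal B$ be the $2r$-dimensional space of sequences $\sum_{k=1}^r\{c_k+(-1)^jd_k\}\lambda_j^{-2k}$. By (2.2) and a count of dimensions, $\mathcal B$ consists exactly of the coefficient sequences of the mean zero polynomials of degree at most $2r$.

Pinsker's filter with cut-off $L$ is

$$
W_j=\{1-(\lambda_j/L)^s\}_+. \tag{2.4}
$$

Define

$$
\Lambda=\Big\{\frac{\pi nQ(s+1)(2s+1)}{s}\Big\}^{1/(2s+1)},\qquad
R_n^*=\frac{(2s+1)Q}{\Lambda^{2s}}=\frac{s\Lambda}{(s+1)\pi n},
$$

and

$$
\Gamma(u)=\frac{u^{-2s}+2su}{2s+1}.
$$

Suppose for the moment that the true $\psi$ is used in (1.1), and that $L/\Lambda\to u>0$. Since $(1-W_j)\lambda_j^{-s}\le L^{-s}$, the integrated squared bias is at most $QL^{-2s}$. Also $n\mathrm{Var}(\tilde\theta_j)\le1+\theta_{2j}/\sqrt2$ and $|\theta_j|\le Cj^{-2}$. Hence, uniformly on $\mathcal F$, the MISE is at most

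$$
QL^{-2s}+\frac1n\sum_jW_j^2+\frac Cn=\{\Gamma(u)+o(1)\}R_n^*. \tag{2.5}
$$

The function $\Gamma$ has its unique minimum at $\Gamma(1)=1$. We call $[0,\Lambda]$ the pass band. The number $R_n^*$ is Pinsker's bound. It is asymptotically the minimax risk over $\mathcal F$ when the whole sample is available, as the proofs below also show.

## 3. Boundary Effects in a Limited Band

Let

$$
R_{n,m}=\inf_{\hat f}\sup_{f\in\mathcal F}E_f\|\hat f-f\|^2,
$$

where $\hat f$ ranges over all measurable functions of $\mathrm{Re}\,\tilde\phi(\lambda_1),\ldots,\mathrm{Re}\,\tilde\phi(\lambda_m)$.

**Assumption 2.** The number $m=m_n$ satisfies $\pi m/\Lambda\to a$ as $n\to\infty$, where $0<a<\infty$.

Let $\mathcal P$ be the span of $t^{s-2},t^{s-4},\ldots,t^{s-2r}$. For $0<\kappa<1$, put

$$
\rho(\kappa)=\max_{0\ne P\in\mathcal P}\ \int_1^\infty\frac{\kappa^{2s}P^2(t)}{t^{2s}-\kappa^{2s}}\,dt\Big/\int_0^1P^2(t)\,dt. \tag{3.1}
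$$

This function is continuous and strictly increasing, and it tends to 0 as $\kappa\downarrow0$. Taking $P=t^{s-2}$ shows that it tends to infinity as $\kappa\uparrow1$. Let $\kappa_s\in(0,1)$ be the solution of $\rho(\kappa_s)=1$.

To construct an estimate, take $L=\min(\Lambda,\kappa_s\pi m)$ in (2.4), and let

$$
\hat\psi=\mathop{\rm arg\,min}_{\psi\in\mathcal B}\sum_{j=1}^m\lambda_j^{2s}(\tilde\theta_j-\psi_j)^2. \tag{3.2}
$$

The minimizer is unique when $m\ge2r$. The resulting estimate (1.1) is a polynomial plus a finite cosine sum, and it depends only on $\tilde\theta_1,\ldots,\tilde\theta_m$.

**Theorem 1.** *Under Assumptions 1 and 2,*

$$
\lim_{n\to\infty}\frac{R_{n,m}}{R_n^*}=\Gamma\{\min(1,\kappa_sa)\}.
$$

*The estimate defined by (1.1), (2.4) and (3.2), with $L=\min(\Lambda,\kappa_s\pi m)$, attains this limit. In particular, Pinsker's bound is attainable if and only if $a\ge1/\kappa_s$.*

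Since $\kappa_s<1$, every efficient procedure based on these real parts has to look beyond the pass band. The theorem also shows that the form (1.1) cannot be improved to first order, for any $a$.

For $s=2$ and $s=3$ the fitted polynomial is a quadratic, as in Chiu (2000), but the fitting rule is different. For $s=2$, (3.2) takes plain averages of $\lambda_j^2\tilde\theta_j$ over the odd and the even $j\le m$. Chiu averages the same quantities over an infinite tail, with weights $\lambda_j^{-4}$.

The lower bound comes from a function that has no cosine component up to frequency $\pi m$, yet has the same ratio $\|h^{(s)}\|/\|h\|$ as a wave of the lower frequency $\kappa_s\pi m$, asymptotically. Adding it to $f$ leaves the means of the observed coefficients unchanged. It does change their covariances and higher moments, so we must also show that these reveal nothing in the limit.

## 4. The Size of the Threshold

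For $s=2$ and $s=3$ the space $\mathcal P$ has dimension one, and (3.1) can be integrated directly. This gives

$$
\kappa_2(\operatorname{artanh}\kappa_2-\arctan\kappa_2)=2,\qquad \kappa_3^3\operatorname{artanh}(\kappa_3^3)=1.
$$

Thus $1/\kappa_2\approx1.0075$ and $1/\kappa_3\approx1.063$, and a small extension of the band is enough. Smoother densities need much more.

**Theorem 2.** *For every integer $s\ge2$, $1<1/\kappa_s<2$. As $s\to\infty$,*

$$
\kappa_s^{-2s}\sim\sqrt{2/\pi}\;4^{s-2}s^{-3/2}.
$$

*Consequently $1/\kappa_s\to2$ and $\Gamma(\kappa_s)\sim4^{s-2}/(\sqrt{2\pi}\,s^{5/2})$.*

One extra octave therefore suffices for every fixed $s$, and no smaller extension does. The number $\Gamma(\kappa_s)$ is the factor by which the minimax MISE increases when only the pass band is used. For $s=10$, the bound (6.9) below gives $\kappa_{10}^{-20}>1889$, so this factor exceeds 89. In these statements $n$ tends to infinity before $s$ does.

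## 5. Use of the Imaginary Part

Define $\bar R_{n,m}$ in the same way as $R_{n,m}$, but allow $\hat f$ to depend on the complex numbers $\tilde\phi(\lambda_1),\ldots,\tilde\phi(\lambda_m)$.

**Theorem 3.** *Under Assumptions 1 and 2,*

$$
\lim_{n\to\infty}\frac{\bar R_{n,m}}{R_n^*}=\Gamma\{\min(1,\sqrt2\,a)\}.
$$

*In particular, Pinsker's bound is attainable if and only if $a\ge1/\sqrt2$.*

The imaginary part therefore lowers the limiting minimax risk whenever the real part alone is inefficient.

The two schemes can also be compared by the number of real statistics they keep. Efficiency requires asymptotically $\Lambda/(\pi\kappa_s)$ of them with the real part, and $\sqrt2\Lambda/\pi$ with both parts. Discarding the imaginary part is the more economical choice for $s=2$ and $s=3$. Keeping it is more economical for $s=10$ and for all sufficiently large $s$.

The factor $\sqrt2$ is the resolution constant of Fourier extensions to an interval of twice the length, found by Adcock and Huybrechs (2014). The change of variable behind it goes back to Huybrechs (2010). Theorem 3 shows that this constant also determines the exact statistical risk. Our construction for this theorem uses the exact values of $\tilde\phi(\lambda_j)$, and we do not claim that it is stable under rounding.

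## 6. Proofs

The use of functions annihilated by the data is standard in optimal recovery (Golomb and Weinberger (1959)). The use of the van Trees inequality for Pinsker's bound follows Belitser and Levit (1995). Lemma 3 uses finite-dimensional Malliavin integration by parts, a method applied to total variation bounds by, among others, Bally and Caramellino (2016).

Let $\mathcal C_m$ be the span of $\cos(\lambda_jx)$, $0\le j\le m$. Let $\mathcal T_m$ be the span of these functions and the corresponding sines. For a function $h$, write $H(x)=\int_0^xh$.

### 6.1. The cosine band

Put $\mathcal B^*=\{(\lambda_j^s\psi_j)_{j\ge1}:\psi\in\mathcal B\}$ and $|P|_m^2=\sum_{j=1}^mP_j^2$.

**Lemma 1.** *Fix $0<\kappa<1$ and let $\mu=(\kappa\pi m)^{2s}$. The following hold for all large $m$.*

*(a) If $\kappa<\kappa_s$, then for every $P\in\mathcal B^*$ and every square summable $\xi$,*

$$
\mu\sum_{j>m}\lambda_j^{-2s}(P_j+\xi_j)^2\le|P|_m^2+\sum_{j>m}\xi_j^2.
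$$

*(b) If $\kappa>\kappa_s$, there is a nonzero $h\perp\mathcal C_m$ with $\|h^{(s)}\|\le(\kappa\pi m)^s\|h\|$ and $H^2\le\|h\|^2/m$.*

**Proof.** For $j>m$, maximizing a concave quadratic in $\xi_j$ gives

$$
\mu\lambda_j^{-2s}(P_j+\xi_j)^2-\xi_j^2\le\frac{\mu P_j^2}{\lambda_j^{2s}-\mu}, \tag{6.1}
$$

with equality at $\xi_j=\mu P_j/(\lambda_j^{2s}-\mu)$.

The members of $\mathcal B^*$ are the sequences equal to $P^+(j/m)$ for even $j$ and $P^-(j/m)$ for odd $j$, with $P^\pm\in\mathcal P$. By convergence of Riemann sums,

$$
\frac2m\Big\{|P|_m^2-\sum_{j>m}\frac{\mu P_j^2}{\lambda_j^{2s}-\mu}\Big\}\to\sum_\pm\Big\{\int_0^1(P^\pm)^2dt-\int_1^\infty\frac{\kappa^{2s}(P^\pm)^2}{t^{2s}-\kappa^{2s}}dt\Big\}. \tag{6.2}
$$

The last integrand is continuous and $O(t^{-4})$, which controls the tails. Both sides are quadratic forms on the fixed finite-dimensional space $\mathcal P\times\mathcal P$. If $\kappa<\kappa_s$, the limit is positive definite, and so is the left side for large $m$. Summing (6.1) proves (a).

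If $\kappa>\kappa_s$, take $P^+=0$ and choose $P^-$ to make the limit negative. Let $p$ be the mean zero polynomial with coefficients $\lambda_j^{-s}P_j$. Only odd $j$ occur, so $p(1-x)=-p(x)$. Hence $p$ has degree at most $2r-1$, and $p^{(s)}=0$.

Set $\xi_j=-P_j$ for $j\le m$, use the maximizers in (6.1) for $j>m$, and define

$$
h=p+\sum_{j\ge1}\lambda_j^{-s}\xi_j\varphi_j.
$$

Then $h\perp\mathcal C_m$ and $\|h^{(s)}\|^2=\sum\xi_j^2$. The difference $\|h^{(s)}\|^2-\mu\|h\|^2$ equals the expression in braces on the left of (6.2), so it is negative for large $m$. Finally, termwise integration and the Cauchy–Schwarz inequality give $H^2\le2\|h\|^2\sum_{j>m}\lambda_j^{-2}\le\|h\|^2/m$. ∎

### 6.2. The full band

**Lemma 2.** *Let $w(x)=\sin(\pi x)$.*

*(a) Every $v\in\mathcal T_m$ satisfies $\int w(v')^2\le Cm^2\int v^2$.*

*(b) Fix $0<\omega<\sqrt2$ and $A_0>0$. The functions $\cos(\lambda x)$ with $0\le\lambda\le\omega\pi m$, and $e^{-\lambda x}$ and $e^{-\lambda(1-x)}$ with $0\le\lambda\le A_0m$, are within $Ce^{-cm}$ of $\mathcal T_m$ in the supremum norm on $[0,1]$.*

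*(c) Fix $\kappa>\sqrt2$. For all large $m$ there is a nonzero $h\perp\mathcal T_m$ with $\|h^{(s)}\|\le(\kappa\pi m)^s\|h\|$ and $H^2\le\|h\|^2w/m$.*

**Proof.** Put $\vartheta=\pi(x-1/2)$ and $z=\sqrt2\sin(\vartheta/2)\in[-1,1]$. The derivative $dz/dx$ is bounded above and away from zero. We have $w=\cos\vartheta=1-z^2$ and $\sin\vartheta=z\sqrt{2-z^2}$. Therefore $\mathcal T_m$ consists exactly of the functions

$$
v=p(z)+\sqrt{2-z^2}\,q(z), \tag{6.3}
$$

where $p$ is an even polynomial, $q$ is an odd polynomial, and both have degree at most $2m$.

(a) By parity, $\int_{-1}^1v^2dz\ge\int_{-1}^1(p^2+q^2)dz$. Expansion in Legendre polynomials gives

$$
\int_{-1}^1(1-z^2)(p')^2dz\le2m(2m+1)\int_{-1}^1p^2dz,
$$

and the same holds for $q$. Differentiating (6.3) proves (a).

(b) Write $z=\sin\alpha$, so that

$$
\vartheta=\gamma(\alpha)=2\arcsin\Big(\frac{\sin\alpha}{\sqrt2}\Big),\qquad \gamma'(\alpha)=\frac{2\cos\alpha}{\sqrt{1+\cos^2\alpha}}.
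$$

The function $\gamma$ is periodic and analytic in a strip around the real axis. On the axis it is real, with $|\gamma|\le\pi/2$ and $|\gamma'|\le\sqrt2$. For small $\eta>0$ and $|\mathrm{Im}\,\alpha|\le\eta$, Taylor's formula gives

$$
|\mathrm{Im}\,\gamma|\le\sqrt2\eta+C\eta^2,\qquad |\mathrm{Re}\,\gamma|\le\pi/2+C\eta^2.
$$

This strip is mapped by $z=\sin\alpha$ onto the closed ellipse with foci $\pm1$ and sum of semiaxes $e^\eta$.

As functions of $z$, the cosines in (b) are analytic on this ellipse and bounded by $\exp\{m(\sqrt2\omega\eta+C\eta^2)\}$. The exponentials are analytic and bounded by $\exp(Cm\eta^2)$. Split each function into its even and odd parts in $z$, and divide the odd part by $\sqrt{2-z^2}$.

Truncate the two Chebyshev series at degree $2m$. This preserves parity and gives a function of the form (6.3). The $k$th Chebyshev coefficient is at most $2e^{-k\eta}$ times the maximum on the ellipse. The error is therefore at most $C_\eta e^{-2m\eta}$ times the bounds just given. Since $\sqrt2\omega<2$, a sufficiently small fixed $\eta$ proves (b).

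(c) Fix an integer $k>s$, put $M=m+k+1$, and define

$$
h(x)=\frac{\cos^{2k}\alpha\,\cos(2M\alpha)}{\gamma'(\alpha)},\qquad x=\frac12+\frac{\gamma(\alpha)}\pi,\quad|\alpha|<\frac\pi2.
$$

Then $h\,dx=\pi^{-1}\cos^{2k}\alpha\cos(2M\alpha)\,d\alpha$. This measure annihilates the odd part of (6.3) by symmetry. It annihilates the even part because $p(\sin\alpha)\cos^{2k}\alpha$ is a cosine polynomial in $2\alpha$ of degree less than $M$. Thus $h\perp\mathcal T_m$.

Each application of $d/dx=(\pi/\gamma')\,d/d\alpha$ removes at most two powers of $\cos\alpha$. Since $k>s$, $h$ extends to a $C^s$ function on $[0,1]$. Uniformly in $x$,

$$
h^{(s)}=(2\pi M)^s\,\frac{\cos^{2k}\alpha}{(\gamma')^{s+1}}\cos(2M\alpha+s\pi/2)+O(M^{s-1}).
$$

By the Riemann–Lebesgue lemma, $\|h\|$ has a positive limit as $m\to\infty$, and

$$
\frac{\|h^{(s)}\|^2}{(\pi m)^{2s}\|h\|^2}\to4^s\,\frac{\int_{-\pi/2}^{\pi/2}\cos^{4k}\alpha\,(\gamma')^{-2s-1}d\alpha}{\int_{-\pi/2}^{\pi/2}\cos^{4k}\alpha\,(\gamma')^{-1}d\alpha}.
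$$

As $k\to\infty$, both integrals concentrate at $\alpha=0$, and the right side tends to $4^s\gamma'(0)^{-2s}=2^s$. Fix $k$ so that it is less than $\kappa^{2s}$.

For $\alpha\le0$, integration by parts and the monotonicity of $\cos^{2k}\alpha$ give $|H|\le\cos^{2k}\alpha/(\pi M)$. The same bound holds for $\alpha>0$, by symmetry and $\int h=0$. Since $w=\cos^2\alpha$, we obtain $H^2\le w/m^2$, which is at most $\|h\|^2w/m$ for large $m$. ∎

### 6.3. A bound in total variation

We treat two cases together: $V=\mathcal C_m$ with $w=1$, and $V=\mathcal T_m$ with $w=\sin(\pi x)$. Let $T$ be the vector of statistics $\int v\,dF_n$, with $v$ running through a basis of $V$.

**Lemma 3.** *Let $f-h$ and $f+h$ be $C^1$ densities with values in $[1/2,2]$ and derivatives bounded by $C_0$. Suppose that $h\perp V$, $H^2\le\|h\|^2w/m$ and $n\ge m^4$. Then the laws of $T$ under $f-h$ and $f+h$ are within $Cm^{3/2}\|h\|$ in total variation, where $C$ depends only on $C_0$.*

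**Proof.** Let $U=\{v':v\in V\}$. For $g\in U$, the function $wg$ vanishes at 0 and 1. We first show that

$$
\int\{(wg)'\}^2+\int g^2+\sup wg^2\le Cm^2\int wg^2. \tag{6.4}
$$

In the first case $g$ is a sine polynomial, and (6.4) follows from Parseval's identity and the Cauchy–Schwarz inequality. In the second case put $v=wg\in\mathcal T_{m+1}$. Applying Lemma 2(a) to $v'$ gives

$$
\|v'\|^2=-\int vv''\le\Big(\int wg^2\Big)^{1/2}\Big\{\int w(v'')^2\Big\}^{1/2}\le Cm\Big(\int wg^2\Big)^{1/2}\|v'\|.
$$

This bounds the first term in (6.4). Since $w\ge2\min(x,1-x)$, Hardy's inequality gives $\int(v/w)^2\le C\|v'\|^2$, and the Cauchy–Schwarz inequality gives $v^2/w\le\|v'\|^2$. These bound the other two terms.

Let $f_t=f+th$ for $|t|\le1$. It suffices to show that $|d\Pr_t(T\in B)/dt|\le Cm^{3/2}\|h\|$ for every Borel set $B$. Fix $t$, and from now on write $f$ for $f_t$.

For a $C^1$ vector field $\mathbf y$ on $[0,1]^n$, define

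$$
\delta\mathbf y=\sum_{i=1}^n\frac{\partial_i\{y_if(x_i)\}}{f(x_i)}.
$$

Put $b=H/f$, and let $\mathbf b$ be the field with components $b(x_i)$. Then $\delta\mathbf b=\sum_ih(x_i)/f(x_i)$ is the score for $t$.

Suppose that $y_i=0$ whenever $x_i\in\{0,1\}$, and that $\sum_iy_ig(x_i)=0$ for every $g\in U$. The derivative of $T$ along $\mathbf y$ is then zero. Integration by parts gives $E\{F(T)\delta\mathbf y\}=0$ for smooth $F$, and hence for all bounded Borel $F$. Consequently

$$
\Big|\frac d{dt}{\Pr}_t(T\in B)\Big|=|E\{1_B(T)\delta\mathbf b\}|\le E|\delta(\mathbf b-\mathbf y)|. \tag{6.5}
$$

We now construct such a field. Let $\Psi$ be a column vector whose entries form a basis of $U$, orthonormal in $L^2(wf\,dx)$. Set

$$
G=\frac1n\sum_i(w\Psi\Psi^\top)(x_i),\qquad Z=\frac1n\sum_i(b\Psi)(x_i),\qquad Y=\sum_i\frac{(wf\Psi)'}{f}(x_i).
$$

Then $EG=I$ and $EY=0$. Also $EZ=0$, because $\int Hv'=-\int hv=0$ for $v\in V$.

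Write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. Let $\chi=\chi_0(|G-I|^2)$, where $\chi_0$ is a fixed smooth function with values in $[0,1]$, equal to 1 on $[0,1/16]$ and to 0 on $[1/4,\infty)$. On the support of $\chi$, the operator norm of $G^{-1}$ is at most 2. Define

$$
c_i=(w\Psi)(x_i)^\top G^{-1}Z,\qquad \mathbf y=\chi(\mathbf b-\mathbf c),
$$

with $\mathbf y=0$ off the support of $\chi$. The boundary condition holds because $H$ and $w\Psi$ vanish at 0 and 1. The other condition holds because $\sum_iy_i\Psi(x_i)=n\chi(Z-GG^{-1}Z)=0$.

Put $K=w|\Psi|^2$ and $J=|(w\Psi)'|+|\Psi|$. We have $EK=\dim U\le2m$. From (6.4) and the hypothesis on $H$,

$$
\sup K\le Cm^2,\qquad EK^2+EJ^2\le Cm^3,\qquad E(b^2|\Psi|^2)+E(b')^2\le C\|h\|^2. \tag{6.6}
$$

These functions are evaluated at a single observation. Independence and Chebyshev's inequality now give

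$$
\Pr(\chi\ne1)\le\frac{Cm^3}n,\quad E|Y|^2\le Cnm^3,\quad E|Z|^2\le\frac{C\|h\|^2}n,\quad E(\delta\mathbf b)^2\le Cn\|h\|^2. \tag{6.7}
$$

By the product rule,

$$
\delta(\mathbf b-\mathbf y)=(1-\chi)\delta\mathbf b+\chi\,\delta\mathbf c-\nabla\chi\cdot(\mathbf b-\mathbf c),
$$

$$
\delta\mathbf c=Y^\top G^{-1}Z+\sum_i(w\Psi)(x_i)^\top\Big\{(\partial_iG^{-1})Z+\frac1nG^{-1}(b\Psi)'(x_i)\Big\}.
$$

Since $w|\Psi'|\le CJ$, we have $|\partial_iG|\le Cn^{-1}(J|\Psi|)(x_i)$. On the support of $\chi$, the same bound holds for $|\partial_i\chi|$ and $|\partial_iG^{-1}|$. Therefore

$$
\begin{aligned}
|\delta(\mathbf b-\mathbf y)|\le{}&(1-\chi)|\delta\mathbf b|+C|Y||Z|+\frac Cn\sum_i(J|\Psi||b|+K|b'|)(x_i)\\
&+\frac{C|Z|}n\sum_i(JK)(x_i).
\end{aligned}
$$

By (6.6), (6.7) and the Cauchy–Schwarz inequality, each of the first three terms has expectation at most $Cm^{3/2}\|h\|$. The last has expectation at most $Cn^{-1/2}m^{7/2}\|h\|$, which satisfies the same bound because $n\ge m^4$. The lemma follows from (6.5). ∎

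### 6.4. The lower bounds in Theorems 1 and 3

Let $\kappa^*=\kappa_s$ when $V=\mathcal C_m$, and $\kappa^*=\sqrt2$ when $V=\mathcal T_m$. Put $u_0=\min(1,\kappa^*a)$. Fix $0<u<u_0$, $\epsilon>0$, and $\kappa$ slightly larger than $\kappa^*$. Let $L=u\Lambda$.

Take $h$ from Lemma 1(b) or Lemma 2(c), scaled so that

$$
\|h\|^2=Q(1-u_0^{2s+1})(\kappa\pi m)^{-2s}.
$$

Then $\|h^{(s)}\|^2\le Q(1-u_0^{2s+1})$. If $u_0=1$, then $h=0$.

Let $\zeta_j$ be independent variables with a common smooth, symmetric, compactly supported density of variance 1 and Fisher information at most $1+\epsilon$. Such a density is obtained by smoothly truncating and rescaling the normal density. Let $S$ be an independent random sign. Consider the prior

$$
f=1+\sum_{0<\lambda_j<L}\sigma_j\zeta_j\varphi_j+Sh,\qquad \sigma_j^2=\frac{(L/\lambda_j)^s-1}{n}.
$$

The variances satisfy

$$
\sum\sigma_j^2\to0,\qquad \sum\lambda_j^{2s}\sigma_j^2\to Qu^{2s+1},\qquad \max_j\lambda_j^{2s}\sigma_j^2\le C/m.
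$$

Uniformly on the support of the prior, $\|f-1\|\to0$ and $\|f^{(s)}\|\le C$. By (2.1), $\sup|f'|\le C$, and it follows that $\sup|f-1|\to0$. Also $\int f=1$, so every such $f$ is a density for large $n$.

Next,

$$
\|f^{(s)}\|^2=\sum\lambda_j^{2s}\sigma_j^2\zeta_j^2+2S\sum\lambda_j^s\sigma_j\zeta_j\langle h^{(s)},e_j\rangle+\|h^{(s)}\|^2.
$$

The mean of this variable has upper limit at most $Q(u^{2s+1}+1-u_0^{2s+1})<Q$. In each of the two sums, the squared ranges of the terms add up to $O(1/m)$. Hoeffding's inequality gives $\Pr(f\notin\mathcal F)\le Ce^{-cm}$.

We may project any estimate onto a fixed $L^2$ ball containing $\mathcal F$, without increasing its risk on $\mathcal F$. Its maximum risk is then at least its Bayes risk minus $Ce^{-cm}$, and $e^{-cm}=o(R_n^*)$.

Suppose that $h\ne0$, and put $\bar h=h/\|h\|$. When $V=\mathcal C_m$, $\bar h$ is orthogonal to every $\varphi_j$ with $\lambda_j<L$, for large $n$. When $V=\mathcal T_m$, these inner products are $O(e^{-cm})$ by Lemma 2(b), since $u<\sqrt2a$. In both cases

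$$
\|\hat f-f\|^2\ge\{1-o(1)\}\Big\{\sum_{0<\lambda_j<L}\langle\hat f-f,\varphi_j\rangle^2+\langle\hat f-f,\bar h\rangle^2\Big\}. \tag{6.8}
$$

If $h=0$, this holds with the last term omitted.

The van Trees inequality (Gill and Levit (1995)) states that, in a regular scalar model with Fisher information at most $I$ and a smooth compactly supported prior with information $I_0$, the Bayes mean squared error is at least $1/(I+I_0)$. Apply it to $\sigma_j\zeta_j$, conditionally on the other prior variables. The information in the whole sample is $n\int\varphi_j^2/f\le(1+\epsilon)n$ for large $n$. The sum in (6.8) therefore has expectation at least

$$
\frac1{1+\epsilon}\sum\frac1{n+\sigma_j^{-2}}=\frac1{(1+\epsilon)n}\sum\{1-(\lambda_j/L)^s\}=\frac{u+o(1)}{1+\epsilon}R_n^*.
$$

For the last term in (6.8), condition on all the $\zeta_j$. Lemma 3 applies, since $n$ is of order $m^{2s+1}$. The laws of $T$ for $S=1$ and $S=-1$ are thus within $Cm^{3/2-s}=o(1)$ in total variation. For every real $d$,

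$$
\tfrac12\{(d-\|h\|)^2+(d+\|h\|)^2\}\ge\|h\|^2.
$$

Take $d=\langle\hat f-1-\sum\sigma_j\zeta_j\varphi_j,\bar h\rangle$, and integrate against the minimum of the two laws. This shows that the last term has expectation at least $\{1-o(1)\}\|h\|^2$.

These bounds are uniform in $\hat f$. The lower limit of the minimax risk divided by $R_n^*$ is therefore at least

$$
\frac u{1+\epsilon}+\frac{(1-u_0^{2s+1})(\kappa a)^{-2s}}{2s+1}.
$$

Letting $u\uparrow u_0$, $\epsilon\downarrow0$ and $\kappa\downarrow\kappa^*$ gives $\Gamma(u_0)$. When $u_0=1$, Lemma 3 is not needed, and the bound holds for all estimates based on the whole sample. ∎

### 6.5. The upper bound in Theorem 1

Now let $L=\min(\Lambda,\kappa_s\pi m)$, so that $L/\Lambda\to\min(1,\kappa_sa)$ and $W_j=0$ for $j>m$. Fix $\kappa<\kappa_s$ and put $\mu=(\kappa\pi m)^{2s}$. For a sequence $y$, let $\Pi y$ be the member of $\mathcal B^*$ closest to $y$ in $|\cdot|_m$.

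By (2.2) and (3.2), $\lambda_j^s(E\hat\psi_j-\psi_j)=D_j$, where $D=\Pi\xi$. Hence

$$
\theta_j-E\hat\theta_j=(1-W_j)\lambda_j^{-s}(\xi_j-D_j).
$$

Apply Lemma 1(a) with $P=-D$, and use $|\xi|_m^2=|\xi-D|_m^2+|D|_m^2$. The integrated squared bias is at most

$$
L^{-2s}|\xi-D|_m^2+\mu^{-1}\Big(|D|_m^2+\sum_{j>m}\xi_j^2\Big)\le Q\max(L^{-2s},\mu^{-1}).
$$

Since $\kappa<\kappa_s$ is arbitrary, the squared bias is at most $\{1+o(1)\}QL^{-2s}$, uniformly on $\mathcal F$.

For the variance, put $\varepsilon_j=\tilde\theta_j-\theta_j$, and let $N$ be the image under $\Pi$ of the sequence $(\lambda_j^s\varepsilon_j)$. Then

$$
\hat\theta_j-E\hat\theta_j=W_j\varepsilon_j+(1-W_j)\lambda_j^{-s}N_j.
$$

The covariance matrix of $(\varepsilon_1,\ldots,\varepsilon_m)$ has operator norm at most $(\sup f)/n$, and $\Pi$ has rank $2r$. Thus $E|N|_m^2\le Cm^{2s}/n$. Lemma 1(a), with $\xi=0$, gives

$$
E\sum_{j\ge1}(1-W_j)^2\lambda_j^{-2s}N_j^2\le(L^{-2s}+\mu^{-1})E|N|_m^2=O(1/n).
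$$

By Minkowski's inequality, the integrated variance is at most $\{1+o(1)\}n^{-1}\sum W_j^2$. The result now follows from (2.5). ∎

### 6.6. The upper bound in Theorem 3

Fix $0<u<\min(1,\sqrt2a)$ and $A\ge1$. Put $L=u\Lambda$ and $\tau=AL$. For $0\le k<s$, choose $g_k(y)=\sum_{l=1}^sc_{kl}e^{-ly}$ so that

$$
\int_0^\infty g_k(y)\frac{y^i}{i!}\,dy=1_{\{i=k\}},\qquad 0\le i<s.
$$

This is possible because the matrix $(l^{-i-1})$ is of Vandermonde type.

Estimate $f^{(k)}(0)$ by $\tau^{k+1}\int g_k(\tau x)\,dF_n(x)$, and estimate $f^{(k)}(1)$ symmetrically. The Taylor polynomial of $f$ at 0 of degree $s-1$ has bounded coefficients, and its remainder is at most $Cx^{s-1/2}$ in absolute value. The contribution of this polynomial over $x>1$ is exponentially small in $\tau$. These estimates therefore have squared bias at most $C\tau^{2k+1-2s}$ and variance at most $C\tau^{2k+1}/n$.

Insert them in (2.3), and use the resulting $\hat\psi$ in (1.1). An error in a derivative of odd order $k<s$ enters $\hat\theta_j$ with the factor $\pm\sqrt2(1-W_j)\lambda_j^{-k-1}$, and

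$$
\sum_{j\ge1}(1-W_j)^2\lambda_j^{-2k-2}\le CL^{-2k-1}.
$$

The mean squared $L^2$ distance between this estimate and the one using the true $\psi$ is thus at most

$$
C(A^{-1}L^{-2s}+A^{2s}/n),
$$

where $C$ does not depend on $A$.

The estimate has the form $1+\sum_vq_v\int v\,dF_n$. There are $O(m)$ terms, each $\|q_v\|$ is bounded by a power of $m$, and each $v$ is covered by Lemma 2(b). Replace every $v$ by its approximation in $\mathcal T_m$. This changes the estimate by $O(e^{-cm})$ in $L^2$, for every sample. The new estimate depends only on $\tilde\phi(\lambda_1),\ldots,\tilde\phi(\lambda_m)$.

By (2.5) and Minkowski's inequality,

$$
\limsup_{n\to\infty}\,(\bar R_{n,m}/R_n^*)^{1/2}\le\Gamma(u)^{1/2}+CA^{-1/2}.
$$

Let $A\to\infty$, and then let $u\uparrow\min(1,\sqrt2a)$. ∎

### 6.7. Proof of Theorem 2

Let

$$
M_s=\max_{0\ne P\in\mathcal P}\int_1^\infty t^{-2s}P^2(t)\,dt\Big/\int_0^1P^2(t)\,dt.
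$$

From (3.1), $\kappa^{2s}M_s\le\rho(\kappa)\le\kappa^{2s}M_s/(1-\kappa^{2s})$. Hence $M_s\le\kappa_s^{-2s}\le M_s+1$.

Let $\ell_d$ be $\sqrt{2d+1}$ times the Legendre polynomial of degree $d$. The $\ell_d$ with $d=s-2,s-4,\ldots,s-2r$ form a basis of $\mathcal P$ that is orthonormal on $[0,1]$. Put $I_d=\int_1^\infty t^{-2s}\ell_d^2(t)\,dt$. The largest eigenvalue of a positive semidefinite matrix lies between any diagonal entry and the trace, so

$$
I_{s-2}\le\kappa_s^{-2s}\le1+\sum_dI_d. \tag{6.9}
$$

Let $x_i\in(0,1)$ be the positive zeros of $\ell_d$. The two leading coefficients of the Legendre polynomial give

$$
\ell_d^2(t)=4^db_d\,t^{2d}\prod_i(1-x_i^2/t^2)^2,
$$

$$
b_d=\prod_{l=1}^d\Big(1-\frac1{4l^2}\Big),\qquad\sum_ix_i^2=\frac{d(d-1)}{4d-2}.
$$

Thus $I_d\le4^d/(2s-2d-1)\le4^d/3$. The right side of (6.9) is then less than $4^s$, which proves $\kappa_s>1/2$. We already know that $\kappa_s<1$.

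By Wallis's product, $b_d\to2/\pi$. In $I_{s-2}$, substitute $t=\sqrt s\,y$. The product over the zeros converges to $\exp\{-1/(2y^2)\}$. For large $s$ it is at most $\exp\{-1/(4y^2)\}$ on the range of integration. Dominated convergence gives

$$
I_{s-2}\sim\frac2\pi\,4^{s-2}s^{-3/2}\int_0^\infty y^{-4}e^{-1/(2y^2)}dy=\sqrt{2/\pi}\;4^{s-2}s^{-3/2}.
$$

For $s/2\le d\le s-4$,

$$
I_d\le4^d\int_0^\infty t^{-8}e^{-cs/t^2}dt\le C4^ds^{-7/2}.
$$

The terms with $d<s/2$ add up to $O(2^s)$. Both sides of (6.9) are therefore asymptotic to $I_{s-2}$. The remaining assertions follow by taking $2s$th roots and by substituting in $\Gamma$. ∎
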